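# Competitive Ratios for Loading Relations in Query-Subquery Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query-subquery nets evaluate queries to Horn knowledge bases under an arbitrary control strategy, a freedom meant to save accesses to secondary storage. We determine how close to the best run an online strategy can stay, where "online" means that an extensional tuple is seen only when the evaluation uses it. In our model, $m$ relations compete for $k$ memory slots, any other relations are resident, each load costs one, and computation is free. Let $N=\binom mk$. In the worst case over programs, the optimal competitive ratio is exactly $N-1$ for deterministic strategies and exactly $N/2$ for randomized strategies against an oblivious adversary. The upper bounds hold for every positive logic program and every term-depth bound. The lower bounds hold for a linear Datalog program on trees. If no run has more than $n$ firings, the worst-case ratios become $\min\{N,n\}$ and $\min\{N,\sqrt n\}$, up to factors polynomial in the size of the program.

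## 1 Introduction

A Horn knowledge base consists of a positive logic program and a collection of extensional relations. When the relations used by a recursive query do not fit in memory together, the order of the operations decides how often each of them is read from disk.

Nguyen and Cao [12] introduced query-subquery nets (QSQ-nets) to leave this order open. Their method QSQN repeatedly fires an active edge of a net, and any rule may select the edge. They propose a greedy rule for saving disk accesses [12, Section 7.1], without a bound on its cost. This work asks what such a rule can guarantee: *how many more relations must a control strategy load than the best run on the same data?*

In classical paging, the order of requests is prescribed. With $k$ slots, the optimal competitive ratio is $k$ for deterministic algorithms [14] and $1+\frac12+\dots+\frac1k$ for randomized ones [9, 11]. Doubling the memory of the online algorithm makes the ratio constant [14].

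Multi-threaded paging [8] lets the algorithm interleave $w$ request sequences, and admits the ratio $wk$. This gives no bound for QSQ-nets, whose derivations fork, merge and subsume one another, and whose number of threads grows with the data. Loading time scheduling [2] allows precedence constraints, but is an offline problem with one slot.

The closest known bounds concern paging in which any one of $u$ given pages satisfies a request [6, 7]. There the deterministic ratio is at least $\binom{k+u}{k}-1$ [7], and randomization reduces it to $O(k^3\log u)$ [4]. The deterministic lower bound carries over to QSQ-nets with $u=m-k$. We show that the gain from randomization does not.

**Example 1.1.** Consider the program

$$p(o)\leftarrow{}\qquad\qquad p(y)\leftarrow p(x),\,r(x,i,y),\,g_i(y)\quad(i=1,2,3).$$

The nodes for the atoms $g_i(y)$ memorize their subqueries. Only one of $g_1,g_2,g_3$ fits in memory, initially $g_1$, and everything else is resident. Each $g_i$ contains all vertices of a labeled graph $r$, which consists of:

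- two paths from $o$, otherwise disjoint, each labeled $(12)^s$;
- an arc labeled 3 from $o$ to a vertex $z$;
- arcs labeled 3 from $z$ to all vertices of the two paths.

When nothing more can be done in memory, the rule of [12] favors a relation that enables more operations and serves more subqueries. Each $g_i$ unblocks exactly one edge. If enabled operations are counted as unblocked edges, the number of subqueries therefore decides. Until the paths end, two subqueries wait for $g_1$ or $g_2$ and one waits for $g_3$. The rule thus makes at least $2s-1$ loads, although the three loads $g_3,g_1,g_2$ suffice. ◁

It is thus not evident that any strategy has a ratio independent of the data. Suppose that $m$ relations share $k$ slots, that loads have unit cost, and that $N=\binom mk$. For online strategies, as defined in Section 2.2, we prove the following:

- Every net has an $(N-1)$-competitive deterministic strategy, and an $N/2$-competitive strategy that uses one random bit.
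- For all $1\le k<m$, both constants are optimal, already for a reachability program on trees. For $m=2k$, the randomized ratio is exponential in the size of the memory.
- If no run has more than $n$ firings, a sampling strategy makes $\sqrt{n(\mathrm{opt}+1)}$ loads in expectation, up to a factor polynomial in the size of the program. This is optimal, up to such a factor, in the range described in Section 5.
- Giving the online strategy $K\ge k$ slots still leaves a worst-case ratio of at least $(\frac12(m/K)^k-1)/(k+1)$.

Section 2 recalls QSQ-nets and defines the cost model. Section 3 gives the competitive strategies, and Section 4 proves their optimality. Section 5 treats runs of bounded length and extra memory. Section 6 concludes.

## 2 Preliminaries

### 2.1 Query-Subquery Nets

We summarize Algorithm 1 of [12]. Fix a positive logic program $P$ with clauses $A_i\leftarrow B_{i,1},\dots,B_{i,n_i}$, a query $q(\bar x)$ and a term-depth bound $l$. An *instance* $I$ assigns a finite set of tuples of terms to each extensional predicate of $P$. Variables and function symbols are allowed.

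For the $i$-th clause, with head predicate $p$, the net has a path

$$\mathit{input}_p\to \mathit{pre\_filter}_i\to \mathit{filter}_{i,1}\to\dots\to \mathit{filter}_{i,n_i}\to \mathit{post\_filter}_i\to \mathit{ans}_p .$$

If $B_{i,j}$ has an intensional predicate $p'$, the node $u=\mathit{filter}_{i,j}$ also has edges $(u,\mathit{input}_{p'})$ and $(\mathit{ans}_{p'},u)$. We call the latter the *copy edge* of $u$. The edge leaving $u$ along the path is its *join edge*.

The *storing nodes* are the input nodes, the answer nodes, the intensional filters, and a fixed set of extensional filters (those chosen to memorize). Only edges leaving storing nodes are fired, and from now on "edge" means such an edge. Its *target* is the first storing node to which it leads.

Input and answer nodes store tuples. Filters store subqueries $(\bar t,\delta)$. We identify a subquery at $\mathit{filter}_{i,j}$ with the tuple $(\bar t,\bar z\delta)$, where $\bar z$ lists the variables of $B_{i,j},\dots,B_{i,n_i}$. The generality order of [12] then becomes the usual instance order on tuples. We call all these tuples *items*.

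Items are *processed* along an edge, up to its target, as follows:

- An input tuple is unified with the clause head and becomes a subquery.
- To pass an extensional filter, a subquery unifies $B_{i,j}\delta$ with fresh variants of tuples of $I$.
- A join edge does the same with answers, so it processes *pairs* of a subquery and an answer.
- An edge $(u,\mathit{input}_{p'})$ yields the arguments of $B_{i,j}\delta$, and a post-filter yields $\bar t$.
- A copy edge only places answers in a buffer of $u$.

Each unification instantiates the subquery by an mgu. A result is dropped if it, or the instantiated atom of the filter it reaches, has term-depth above $l$. It may also be dropped in favor of a more general result of the same batch. An item reaching the target is stored unless it is an instance of an item stored there. When it is stored, its stored instances are deleted and it is *marked* for every outgoing edge.

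*Firing* an edge processes the items marked for it and removes these marks. A join edge pairs the marked subqueries with all stored answers, pairs the buffered answers with all stored subqueries, and empties the buffer. An edge is *active* if it has a marked item or is a join edge with a nonempty buffer.

Initially, the only item is a marked variant of $\bar x$ in $\mathit{input}_q$. A *state* is any contents of the net reachable by firings. It is *terminal* if no edge is active. There are finitely many possible items up to renaming, and none is stored twice in a node. Hence the number of firings is bounded. We denote its maximum by $n(I)$.

We use the following form of lifting. It holds by the defining property of an mgu, and because generalization does not increase term-depth.

> **(L)** Let $a'$ be an instance of $a$ (componentwise, for pairs). Every result of processing $a'$ along an edge is an instance of a result of processing $a$. Every extensional tuple that unifies in the first computation also does so in the second.

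### 2.2 Runs with Limited Memory

The *relations* of a net are the extensional relations and the contents of the storing nodes. A set $M$ of $m$ relations is *paged*. The others, if any, are resident.

The *footprint* $\mathrm{fp}(e)$ of an edge consists of the paged relations among:

- its source and its target;
- the extensional relations consulted along it;
- the answer node it reads, if it is a join edge.

The footprint of a copy edge is contained in that of the corresponding join edge.

The memory has $k$ slots, where $1\le k<m$ and every footprint has at most $k$ elements. A *configuration* is a $k$-element subset of $M$. A *load* replaces one element of the current configuration, and is thus a step in the Johnson graph $J=J(m,k)$. This graph is connected and regular, has $N=\binom mk$ vertices, and has diameter at most $k$.

A *run* is a sequence of loads and firings that starts in a fixed configuration $S_0$ and ends in a terminal state. An active edge may be fired only if its footprint is in memory. The *cost* of a run is its number of loads, and $\mathrm{opt}(I)$ is the least cost of a run on $I$.

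An extensional tuple is *revealed* when it unifies successfully during a firing. An *online strategy* chooses each action from the entire history of the net and the tuples revealed so far. Its own computation is not charged. Telling it the sizes of the extensional relations would change nothing below, since our hard instances can be padded with unreachable tuples.

A strategy is *$\rho$-competitive* if its expected cost is at most $\rho\cdot\mathrm{opt}(I)+\alpha$ for all $I$, where $\alpha$ does not depend on $I$. The instance is fixed before any random choices are made.

## 3 A Competitive Control Strategy

Different runs store, delete and mark different items, so we first need a way to compare them. The comparison follows the usual reasoning for chaotic iterations (see, e.g., [1]), with attention to marks and buffers.

A state $Y$ *dominates* $X$, written $X\sqsubseteq Y$, if every item stored in $X$ is an instance of an item stored at the same node in $Y$. The states of a run increase in this order.

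For $S\subseteq M$, an *$S$-edge* is an edge with footprint contained in $S$. A state is *$S$-quiet* if no $S$-edge is active. To *saturate* $S$ is to fire $S$-edges until the state is $S$-quiet.

**Lemma 3.1 (Simulation).** *Let $X\sqsubseteq Y$ be states for the same instance, with $Y$ being $S$-quiet. If $X'$ arises from $X$ by firing $S$-edges, then $X'\sqsubseteq Y$. Moreover, every tuple revealed by these firings was revealed on the way to $Y$.*

*Proof.* It suffices to consider one firing, of an $S$-edge $e$. A copy edge stores and reveals nothing, so assume that $e$ is not one.

We claim that every item or pair that is stored in $Y$, and to which $e$ applies, was processed along $e$ on the way to $Y$. If $e$ is not a join edge, this holds because the item was marked when stored and is no longer marked.

Let $e$ be a join edge, and consider a subquery $a$ and an answer $b$ stored in $Y$. The copy edge is an $S$-edge too, so it is inactive. Hence some firing of $e$ unmarked $a$, and some firing of $e$ removed $b$ from the buffer. At the later of these firings, which may coincide, both items were stored. That firing processed the pair, which proves the claim.

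By (L), dropping an intermediate result in favor of a more general one loses neither a revealed tuple nor, up to instantiation, a final result. Stored items are deleted only in favor of more general ones. Thus all results of the items and pairs in the claim are instances of items stored at the target in $Y$.

Everything processed by firing $e$ in $X$ is an instance of such an item or pair. This includes buffered answers that have meanwhile been deleted, since they are instances of answers stored in $X$. Both assertions now follow from (L). ◁

By this lemma, the result $\mathrm{sat}_S(X)$ of saturating $S$ from $X$ is unique up to mutual domination and is monotone in $X$.

A *sweep* goes through all edges $e$ in a fixed order, loading what is missing of $\mathrm{fp}(e)$ and saturating $\mathrm{fp}(e)$. Its result $\mathrm{sw}(X)$ is also monotone in $X$. It costs at most $\beta=\sum_e|\mathrm{fp}(e)|=O(|P|)$.

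**Lemma 3.2.**

1. *If $X\sqsubseteq Y$ and $X'$ arises from $X$ by one firing, then $X'\sqsubseteq\mathrm{sw}(Y)$. The tuples revealed by this firing have been revealed by the end of the sweep.*
2. *Suppose that $Y$ dominates a terminal state. Any continuation from $Y$ that saturates a superset of each footprint reaches a terminal state.*

*Proof.* For the first assertion, apply Lemma 3.1 at the moment when the sweep has saturated the footprint of the fired edge.

For the second, Lemma 3.1 with $S=M$ shows that a terminal state dominates every state. So does $Y$, and hence no item is stored or marked after $Y$. Once a superset of $\mathrm{fp}(e)$ is saturated, $e$ is inactive. It could become active again only as a join edge whose buffer is refilled. But its copy edge is inactive after the same saturation, and stays so. ◁

The configurations have a cyclic ordering in which neighbors differ by one load, known as the revolving-door order [13]. Our strategy follows it regardless of the data.

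**Algorithm 1.**

1. Choose one of the two directions of the cyclic order.
2. Saturate the current configuration.
3. If the state is terminal, stop. Otherwise move to the next configuration in the chosen direction and go to Step 2.

**Theorem 3.3 (Upper Bounds).** *For every net and instance, Algorithm 1 costs at most $(N-1)(\mathrm{opt}(I)+1)$. If the direction is chosen by a fair coin, its expected cost is at most $\frac N2\mathrm{opt}(I)+N-1$.*

*Proof.* Let an optimal run pass through the configurations $S_0,\dots,S_t$. Let $d_i\in\{1,\dots,N-1\}$ be the distance from $S_{i-1}$ to $S_i$ in the chosen direction.

Unless it has stopped, the algorithm saturates $S_i$ after $d_1+\dots+d_i$ loads. By Lemma 3.1 and induction on $i$, its state then dominates that of the optimal run at the end of its stay in $S_i$. For $i=t$, the latter state is terminal. By Lemma 3.2(2), at most $N-1$ further loads are made.

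The cost is therefore at most $\sum_i d_i+N-1$. Reversing the direction replaces $d_i$ by $N-d_i$, so each $d_i$ has mean $N/2$. ◁

## 4 Optimality

Let $P_m$ be the program

$$p(o)\leftarrow{}\qquad\qquad p(y)\leftarrow p(x),\,r_i(x,y)\quad(1\le i\le m),$$

with query $p(y)$, with $l=0$, and with no memorizing extensional filters. The paged relations are $r_1,\dots,r_m$, which we identify with $1,\dots,m$.

A ground instance is a directed graph whose arcs carry these labels. The join edge of the clause for $r_i$ has footprint $\{i\}$ and all other footprints are empty, so $\beta=m$. We say that a vertex is *reached* when it is stored in $\mathit{ans}_p$. The evaluation has three properties:

- A vertex other than $o$ is reached only through an arc that leaves a reached vertex and whose label is in memory.
- An arc is revealed only when it is used in this way.
- Saturating $S$ closes the set of reached vertices under arcs with labels in $S$.

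We will force every online strategy to play a blind search game on $J$. This is the cat-and-mouse game of Coppersmith, Doyle, Raghavan and Snir [5]. Thresholds near $N$ and $N/2$ for the game, and the device of circling in a random direction, go back to that work. We prove the form that we need. Its first part uses the averaging argument of Manasse, McGeoch and Sleator [10].

**Lemma 4.1.** *Let $C_0,C_1,\dots$ be an infinite walk in $J$, let $h\ge2$, and let $b=Nh^2$. For a walk $W=(W_1,\dots,W_h)$, let $\tau(W)\le\infty$ be the least $c$ such that $W$ is a subsequence of $C_0,\dots,C_c$.*

1. *Some $W$ satisfies $\tau(W)\ge(N-1)(h-1)$.*
2. *If $W$ is a simple random walk from a fixed vertex, then $\mathbb E\min\{\tau(W),b\}\ge Nh/2-O(\sqrt h)$. The implied constant depends only on $m$ and $k$.*

*Proof.* Think of a token that starts at $W_1$. At time $a$ it is *hit* if it is at $C_a$, and it then moves to the next vertex of $W$. The $h$-th hit occurs at time $\tau(W)$.

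For the first assertion, put a token on each vertex other than $C_0$. When the walk $C$ steps from $u$ to $v$, move the token at $v$ to $u$. Exactly one of the $N-1$ tokens is hit in each step. So some token is hit at most $h-1$ times in the first $(N-1)(h-1)$ steps. Its trajectory, extended arbitrarily to $h$ vertices, is the required $W$.

For the second assertion, continue the random walk indefinitely. Let $L$ be the identity matrix minus its transition matrix. Then $L$ is symmetric and positive semidefinite, and $L_{vv}=1$. Its pseudoinverse satisfies $LL^+=\mathrm{Id}-\frac1N\mathbf 1\mathbf 1^{\mathsf T}$. For a probability vector $\mu$, define the energy

$$\Phi(\mu)=\mu^{\mathsf T}L^+\mu\ge0 .$$

Let $\mu$ be the distribution of the token just before time $a$, and let $v=C_a$. A hit has probability $\pi=\mu_v$, and the next distribution is $\mu'=\mu-\pi Le_v$, where $e_v$ is the unit vector at $v$. Therefore

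$$\Phi(\mu)-\Phi(\mu')=2\pi\Big(\pi-\frac1N\Big)-\pi^2=\pi\Big(\pi-\frac2N\Big)\ge\frac2N\Big(\pi-\frac2N\Big).$$

Equivalently, $\pi\le\frac2N+\frac N2(\Phi(\mu)-\Phi(\mu'))$. Put $\kappa=\frac N2\max_\mu\Phi(\mu)$. Summing shows that any $D$ consecutive times contain at most $2D/N+\kappa$ hits in expectation. The starting distribution was arbitrary, so this also holds conditionally on the past.

If $\Pr[\tau\ge b]\ge1/h$, then $\mathbb E\min\{\tau,b\}\ge Nh$ and we are done. Otherwise let $\sigma=\min\{\tau+1,b\}$. The expected number of hits before time $\sigma$ is at least $h-1$.

Divide time into windows of length $D$. Whether a window begins before $\sigma$ is determined by the past, and at most $\sigma/D+1$ windows do. Hence

$$h-1\le(\mathbb E\sigma+D)\Big(\frac2N+\frac\kappa D\Big).$$

Take $D=\lceil\sqrt h\rceil$ and use $\min\{\tau,b\}\ge\sigma-1$. ◁

**Theorem 4.2 (Lower Bounds).** *Let $1\le k<m$. For $P_m$, no deterministic online strategy is $\rho$-competitive with $\rho<N-1$, and no randomized one is $\rho$-competitive with $\rho<N/2$. This holds even if the instances are restricted to trees rooted at $o$.*

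*Proof.* We hide a walk in one branch of a complete tree, and chain many such trees. An informed run follows the hidden branches first. It then explores the rest of all the trees simultaneously, because firings are set-at-a-time.

*The instances.* Fix $h$ and $R$, and put $b=Nh^2$ and $\ell=hbk$. For a configuration $S$, let $\langle S\rangle$ be the word listing its elements in increasing order. For a walk $W$ with $h$ vertices, put

$$\mathrm{word}(W)=\langle W_1\rangle^b\cdots\langle W_h\rangle^b .$$

For $1\le j\le R$, take the vertices $(j,w)$, where $w$ is a word of length at most $\ell$ over $\{1,\dots,m\}$. Join $(j,w)$ to $(j,wi)$ by an arc labeled $i$. Let $o=(1,\varepsilon)$, and add a last vertex $(R+1,\varepsilon)$.

Given walks $W^1,\dots,W^R$, add for each $j$ a *link*: an arc labeled 1 from $(j,\mathrm{word}(W^j))$ to $(j+1,\varepsilon)$. The result is a tree.

*The optimal cost.* For $j=1,\dots,R$, move to the first configuration of $W^j$, follow $W^j$, and then load $r_1$ if it is absent. Saturate every configuration on the way. This reaches all vertices $(j,\varepsilon)$, using at most $h+k$ loads for each $j$. Then $\ell$ sweeps reach all vertices, and one more ends the run. Thus, for every choice of the walks,

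$$\mathrm{opt}(I)\le R(h+k)+(\ell+1)m. \tag{1}$$

*The online cost.* Let round $j$ last from the moment $(j,\varepsilon)$ is reached until $(j+1,\varepsilon)$ is reached. Fix the random choices of the strategy and the walks $W^1,\dots,W^{j-1}$.

Run the strategy with links $j,\dots,R$ omitted. Let $C_0,C_1,\dots$ be its configurations from the start of round $j$, extended arbitrarily to an infinite walk. This walk does not depend on $W^j$. On the real instance the strategy sees the same history, and so acts in the same way, until link $j$ is revealed. That firing ends the round.

Suppose the round has $c<b$ loads. The vertices on the branch to the link are reached in order, each while its label is in memory. So $\mathrm{word}(W^j)$ can be cut into $c+1$ possibly empty pieces, where piece $a$ uses only letters of $C_a$.

For each $i$, one of the $b$ copies of $\langle W^j_i\rangle$ is uncut. It lies in some piece $a_i$, and $W^j_i=C_{a_i}$ because both sets have $k$ elements. The indices $a_i$ are nondecreasing. They increase strictly, since consecutive vertices of a walk differ. Hence $c\ge\tau(W^j)$. In all cases,

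$$\text{round } j \text{ has at least } \min\{\tau(W^j),b\}\text{ loads.} \tag{2}$$

Against a deterministic strategy, choose $W^1,W^2,\dots$ successively by Lemma 4.1(1). By (2), the cost is at least $R(N-1)(h-1)$.

Against a randomized strategy, choose independent simple random walks. By (2) and Lemma 4.1(2), the expected cost is at least $R(Nh/2-O(\sqrt h))$. Some fixed choice of the walks therefore gives at least this expected cost.

Compare these bounds with (1). Letting first $R$ and then $h$ tend to infinity proves the theorem. ◁

Resident relations are not the source of the difficulty.

**Corollary 4.3.** *For $1\le k<m$, there is a net with $m+3$ relations, all paged, for which the lower bounds $\binom mk-1$ and $\frac12\binom mk$ hold with $k+2$ slots.*

*Proof.* Replace $r_i(x,y)$ in $P_m$ by $r(x,i,y)$. The relations are now $\mathit{input}_p$, $\mathit{ans}_p$, $r$ and the $m$ intensional filters. The $i$-th filter takes the role of $r_i$.

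The informed run first spends $O(m)$ loads on the edges incident to $\mathit{input}_p$. It then keeps $\mathit{ans}_p$ and $r$ in memory and proceeds as before.

In any run, a join edge is fired with $\mathit{ans}_p$, $r$ and exactly $k$ filters in memory. Connect these successive sets of filters by shortest paths in $J(m,k)$. The resulting walk has no more steps than the run has loads, and the proof of (2) applies to it. ◁

## 5 Runs of Bounded Length

The instances of Section 4 are very large, and $N$ itself may exceed the size of a realistic instance. We now take the length $n(I)$ into account. Loading the footprint of an active edge before each firing costs at most $k\,n(I)$. With randomization one can do much better.

The next algorithm samples among the configurations in which the optimal run could still be ahead of it. Sampling among surviving candidates is familiar from metrical task systems [3]. Here, however, a sample need not eliminate any candidate except itself. We combine it with sweeps so that either the sample performs many firings or many candidates soon disappear.

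**Algorithm 2.** While the state is not terminal, perform the following *phase*.

1. Let $X$ be the current state.
2. Repeat the following *iteration* until $O=\emptyset$:
   - (a) Let $Y$ be the current state, and perform a sweep.
   - (b) Let $O$ be the set of configurations $S$ with $\mathrm{sat}_S(X)\not\sqsubseteq Y$.
   - (c) If $O\neq\emptyset$, choose $S\in O$ uniformly at random, move to $S$ and saturate it.

**Theorem 5.1.** *Algorithm 2 is an online strategy. For every net and instance, with $n=n(I)\ge1$, $t=\mathrm{opt}(I)$ and $g=\log_2(2N)$, its expected cost is at most*

$$(\beta+k)\Big(3\sqrt{n(t+1)g}+(t+1)(g+1)\Big)\le\mathrm{poly}(|P|)\sqrt{n(t+1)} .$$

*Proof.* We first show that $O$ can be computed online. Let $I'$ consist of the tuples revealed by the end of the sweep. Simulate the saturation of $S$ from $X$ using $I'$ in place of $I$. As long as the simulated state is dominated by $Y$, Lemma 3.2(1) shows that the next firing on $I$ uses only tuples of $I'$. The computations on $I$ and $I'$ therefore agree up to and including the first state not dominated by $Y$, if there is one. This decides whether $S\in O$.

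Next we count phases. In the last iteration of a phase, $Y$ dominates $\mathrm{sat}_S(X)$ for every configuration $S$. By Lemma 3.1 and induction, the last $Y$ of phase $i+1$ dominates the state of an optimal run at the end of its stay in its configuration $S_i$. By Lemma 3.2(2), there are at most $t+1$ phases.

It remains to count iterations. Within a phase, let $d_S(Y)$ be the least $d$ with $\mathrm{sat}_S(X)\sqsubseteq\mathrm{sw}^d(Y)$. Suppose that Step (c) chooses $S$ and performs $f$ firings. The resulting state dominates $\mathrm{sat}_S(X)$ and, by Lemma 3.2(1), is dominated by $\mathrm{sw}^{f+1}(Y)$. Hence

$$f\ge d_S(Y)-1. \tag{3}$$

Fix an integer $\lambda\ge1$. Call an iteration with $O\ne\emptyset$ *long* if $d_S(Y)>\lambda$ for at least half of the $S\in O$, and *short* otherwise.

By (3), a long iteration performs at least $\lambda$ firings with conditional probability at least $1/2$. The entire run has at most $n$ firings. So the expected number of long iterations is at most $2n/\lambda$.

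Within a phase, $O$ only shrinks. Suppose that a short iteration starts in $Y$. If the phase is still running $\lambda$ iterations later, that iteration starts in a state dominating $\mathrm{sw}^\lambda(Y)$, and so $O$ has lost more than half of its elements. Since $|O|\le N$, the short iterations of a phase are covered by at most $g$ intervals of $\lambda$ iterations.

Each phase also has one iteration with $O=\emptyset$. The expected number of iterations is thus at most $2n/\lambda+(t+1)(\lambda g+1)$, and each costs at most $\beta+k$. Taking $\lambda=\lceil\sqrt{n/((t+1)g)}\,\rceil$ gives the first bound. The second follows from $t\le kn$ and $\beta,k,g=O(|P|)$. ◁

The first part of the next theorem matches this bound. The second part is the adversary for request sets [7], restated for nets for comparison.

**Theorem 5.2.** *Consider $P_m$, and let $t\ge1$ and $2\le s\le N$.*

1. *Every randomized online strategy has expected cost at least $t(s-1)/2$ on some instance with $n(I)=O(mkts^2)$ and $\mathrm{opt}(I)\le t(k+1)+m$.*
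2. *Every deterministic online strategy has cost at least $t(s-1)$ on some instance with $n(I)=O(mts)$ and $\mathrm{opt}(I)\le tk+m$.*

*Proof.* On a graph with $V$ vertices, each copy edge fires at most $V$ times, each join edge at most $V+1$ times, and every other edge once. Thus $n(I)=O(mV)$.

For the first assertion, fix distinct configurations $U_1,\dots,U_s$ and vertices $z_0=o,z_1,\dots,z_t$. For each $1\le j\le t$, add:

- $s$ paths from $z_{j-1}$, otherwise disjoint, labeled $\langle U_1\rangle^s,\dots,\langle U_s\rangle^s$;
- a link labeled 1 to $z_j$ from the end of one of these paths, chosen uniformly and independently;
- arcs labeled 1 from $z_j$ to all new vertices of these paths.

There are $O(tks^2)$ vertices. For each $j$, an informed run saturates the configuration of the chosen path and then one containing 1. This reaches all vertices, and a sweep ends the run. The bound on $\mathrm{opt}(I)$ follows.

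Let round $j$ last from reaching $z_{j-1}$ to reaching $z_j$, and define $C_0,C_1,\dots$ as in the proof of Theorem 4.2. During the round, the end of a path can be reached only along that path. If the chosen path belongs to $U_a$ and the round has $c<s$ loads, the cutting argument gives $U_a\in\{C_0,\dots,C_c\}$.

The configurations $U_a$ first occur in $C$ at distinct times, if they occur at all. The mean cost of the round is therefore at least $(0+1+\dots+(s-1))/s=(s-1)/2$. Sum over the rounds and fix a worst choice of links.

For the second assertion, build a path $v_0=o,v_1,\dots,v_{t(s-1)}$ as the strategy runs. When $v_a$ is reached, join it to $v_{a+1}$ by one arc for each label that is then absent from memory. Every step forces a load.

For each group of $s-1<N$ consecutive steps, some configuration differs from all $s-1$ configurations used to define them. It contains a label of each step, so saturating it crosses the whole group. An informed run thus needs at most $k$ loads per group and a final sweep. ◁

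**Corollary 5.3.** *Consider the best bound on $\mathbb E[\mathrm{cost}]/(\mathrm{opt}(I)+1)$ that an online strategy can guarantee on all instances with $n(I)\le n$. For every net, it is at most $\min\{N,n\}$ for deterministic strategies and $\min\{N,\sqrt n\}$ for randomized ones, up to factors polynomial in $|P|$. For $P_m$, both bounds are tight up to such factors once $n$ exceeds a constant multiple of $m^2$.* ◁

The upper bounds come from Theorems 3.3 and 5.1 and the trivial bound $kn$. For the lower bounds, apply Theorem 5.2 with $t=1$ and the largest $s\le N$ that the length bound permits.

The same instances limit the benefit of extra memory.

**Corollary 5.4.** *Let $k\le K<m$. If a randomized online strategy for $P_m$ with $K$ slots is $\rho$-competitive against runs with $k$ slots, then*

$$\rho\ge\frac{\frac12(m/K)^k-1}{k+1}.$$

*Proof.* Use the construction of Theorem 5.2(1) with $s=N$. A round with $c<N$ loads now requires the chosen $U_a$ to be contained in one of $C_0,\dots,C_c$. Each of these sets contains $Q=\binom Kk$ sets of size $k$. The mean cost of a round is therefore at least

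$$\frac1N\sum_{a=0}^{N-1}\Big\lfloor \frac aQ\Big\rfloor\ge\frac N{2Q}-1 .$$

Use $N/Q\ge(m/K)^k$ and let $t$ tend to infinity. ◁

## 6 Conclusions

We have determined the worst-case competitive ratio of online control strategies for QSQ-nets when $m$ relations share $k$ slots and loads have unit cost. It is $\binom mk-1$ without randomization and $\frac12\binom mk$ with it. Both values are attained by strategies that choose their loads without looking at the data, whereas following the largest backlog of subqueries has no bounded ratio. On instances with short runs, observation and randomization together replace a ratio linear in the run length by its square root, up to factors polynomial in the size of the program.

The upper bounds cover function symbols, non-ground tuples, subsumption and every choice of memorizing filters. The lower bounds concern particular programs, and other programs may admit much smaller ratios. Algorithm 2 examines all configurations, so it settles the number of loads but is not an efficient procedure. We have not treated relations of unequal size or nets with tail recursion elimination.
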